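# A square-root law for the order of functional observers for discrete-time nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract— A linear system with $p$ outputs and observability index $\nu_o$ has an observer of order $\nu_o-1$ for any scalar linear functional. For a nonlinear system, storing past outputs takes $p(\nu_o-1)$ states. This work shows that the worst-case minimal order for nonlinear systems is $(\nu_o-1)\sqrt p$, up to absolute constants. The systems considered have no input, have injective Lipschitz dynamics and Lipschitz outputs on a compact invariant set with nonempty interior, and are observable from $\nu_o$ samples. Observers are continuous, possibly time-varying, and converge uniformly. The upper bound is attained by a cascade of two linear filters with nonlinear injection, periodic in time in general. Its error dynamics is exactly linear, with assignable eigenvalues, after a finite transient. The lower bound holds even for approximate estimation, on a linear plant with a generic nonlinear functional. A single linear filter with output injection needs $p(\nu_o-1)$ states in the worst case.**

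## I. INTRODUCTION

The reason to build a functional observer is that one function of the state may be much cheaper to estimate than the whole state. For linear systems, Luenberger [1] showed that a scalar functional can be estimated with $\nu_o-1$ states and arbitrary eigenvalues, however many sensors there are. A state observer needs $n-p$ states, which can be as many as $p(\nu_o-1)$. The minimal order with arbitrarily assignable eigenvalues has recently been characterized for linear systems by Fernando [2].

For nonlinear systems, the general constructions reconstruct the whole state. Examples are the observers of Kazantzis and Kravaris [3] and their global version in [4], which has $(n+1)p$ complex states. Venkateswaran, Wilhite and Kravaris [5] asked whether a functional observer of order below $n-p$ is feasible in discrete time. They characterized the systems that admit a linear one, as was done in continuous time in [6]. Their condition is an exact linear identity between iterates of the functional and of the outputs, so it singles out special systems. Kravaris [7] obtained continuous-time observers of order $\nu_o-1$ in input–output form, and noted that a state-space realization with linear dynamics exists only in special cases. A direct discrete-time implementation of that form stores $p(\nu_o-1)$ past measurements. To our knowledge, no general order reduction was known in state-space form for nonlinear discrete-time systems, and neither was a matching obstruction.

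The present work determines the worst-case order of continuous observers, up to absolute constants, for the class described in the abstract. It is $(\nu_o-1)\sqrt p$, the geometric mean of Luenberger's order and the order of a delay line. So the order can always be reduced when there are many sensors, but Luenberger's bound does not extend to nonlinear functionals.

The upper bound adapts Kolmogorov's superposition theorem [8], [9], in the Baire category form of Hedberg and Kahane [10], [11]. Layered state-space models were built from that theorem, for approximation, in [12]. Used directly, it requires $2n+1$ inner sums, which is more than the state dimension. Here a single vector-valued inner sum is evaluated at successive times, and its dimension is traded against the number of terms. The lower bound treats the observer as a communication protocol with limited memory. This viewpoint comes from Abelson [13] and from communication–space tradeoffs [14]. We combine it with a Borsuk–Ulam theorem of the type in [15].

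Section II states the main theorem. Section III describes the observer, and Section IV proves that it exists. Section V proves the lower bounds, and Section VI compares the orders on an example.

## II. FUNCTIONAL OBSERVERS AND THEIR ORDER

Consider the system

$$x(k+1)=F(x(k)),\qquad y(k)=H(x(k)),\qquad z(k)=q(x(k)), \tag{2.1}$$

with $y\in\mathbb R^p$ and $z\in\mathbb R$. Write $m=\nu_o-1\ge1$, and write $HF^k$ for $H\circ F^k$. We assume:

**(A1)** The state lies in a compact set $X\subset\mathbb R^n$. The map $F:X\to X$ is injective, $F$ and $H$ are Lipschitz, and $q$ is continuous.

**(A2)** The map $x\mapsto\big(H(x),HF(x),\dots,HF^m(x)\big)$ is injective on $X$.

**Definition 1:** An *observer of order* $\nu$ is a system

$$\xi(k+1)=\varphi_k(\xi(k),y(k)),\qquad \hat z(k)=\omega_k(\xi(k),y(k)), \tag{2.2}$$

with $\varphi_k,\omega_k$ continuous on $\mathbb R^\nu\times\mathbb R^p$, together with an initial state $\xi(0)\in\mathbb R^\nu$. Its *asymptotic error* is

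$$\mathcal E=\limsup_{k\to\infty}\ \max_{x(0)\in X}|\hat z(k)-z(k)|.$$

Let $\nu^*(p,\nu_o)$ be the least $\nu$ such that every system satisfying (A1) and (A2), of any dimension $n$ and with $X$ of nonempty interior, has an observer of order $\nu$ with $\mathcal E=0$.

The main result is the following.

**Theorem:** *For all $p\ge2$ and $\nu_o\ge2$,*

$$\tfrac1{32}(\nu_o-1)\sqrt p\;<\;\nu^*(p,\nu_o)\;\le\;13\,(\nu_o-1)\sqrt p. \tag{2.3}$$

*The same bounds hold if one asks only that $\mathcal E$ can be made arbitrarily small at order $\nu$. In that version, $\varphi_k$ and $\omega_k$ may be required to be polynomials.*

We will repeatedly use a standard general position argument (compare [16]).

**Lemma 1:** *Let $V\subset\mathbb R^a$. For $v\in V$, let $\mathsf M(v)\gamma=\mathsf b(v)$ be a linear system in $\gamma\in\mathbb R^D$, with $\mathsf M,\mathsf b$ locally Lipschitz and $\operatorname{rank}\mathsf M(v)>a$. Then for almost every $\gamma$, no $v\in V$ satisfies the system.*

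**Proof:** Cover $V$ by countably many pieces, on each of which a fixed minor of order $a+1$ is nonzero. On such a piece, the system expresses $a+1$ entries of $\gamma$ as locally Lipschitz functions of $v$ and of the other $D-a-1$ entries. The exceptional $\gamma$ therefore lie in countably many locally Lipschitz images of subsets of $\mathbb R^{D-1}$, and these are null sets. ∎

The lemma also applies to countably many systems at once. In particular, $V$ may be a subset of a manifold of dimension $a$.

## III. DESIGNING LOWER ORDER OBSERVERS IN TWO STAGES

Set

$$r=\Big\lceil 2\sqrt{n/m}\,\Big\rceil,\qquad L=2m-1,\qquad N=2\lfloor 4n/r\rfloor,\qquad W=L+N. \tag{3.1}$$

The observer may depend on time through the phase $k \bmod P$, for some period $P\ge1$. Its first stage is a nilpotent filter with states $\eta_1,\dots,\eta_L\in\mathbb R^r$:

$$\eta_1(k+1)=c_1(k,y(k)),\qquad \eta_j(k+1)=\eta_{j-1}(k)+c_j(k,y(k)),\quad 2\le j\le L, \tag{3.2}$$

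where the $c_j$ are $P$-periodic in $k$. Its second stage is driven by $v(k)=(\eta(k),\,k \bmod P,\,y(k))$ and has state $\zeta\in\mathbb R^N$:

$$\zeta(k+1)=A\zeta(k)+\mathcal B(v(k)),\qquad \hat z(k)=C\zeta(k)+\beta_0(v(k)). \tag{3.3}$$

The pair $(C,A)$ is in observer canonical form for a prescribed real polynomial $\lambda^N+\alpha_1\lambda^{N-1}+\dots+\alpha_N$. That is, $C=[0\ \cdots\ 0\ 1]$, and $A$ has ones on the subdiagonal and last column $-(\alpha_N,\dots,\alpha_1)^\top$.

Since $Lr\le4\sqrt{nm}+2m$ and $N\le4\sqrt{nm}$, the total order is

$$Lr+N\le 8\sqrt{nm}+2m. \tag{3.4}$$

The period must satisfy the following condition.

**Definition 2:** The period $P$ is *admissible* if there are dense sets $D_{s,l}\subset\mathbb R$, for $s\in\mathbb Z_P$ and $1\le l\le p$, with the following property. For every $s\in\mathbb Z_P$ and $x\in X$, the relation $H_lF^k(x)\in D_{s+k,l}$ holds for at most $n$ pairs $(k,l)$ with $0\le k<W$.

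**Lemma 2:** *Assume (A1).*

*(a) The period $P=W$ is admissible.*

*(b) Suppose $F$ has at most countably many periodic points of period less than $W$. Then, for almost every polynomial map $\Pi:\mathbb R^n\to\mathbb R^p$ of degree at most $W$, the period $P=1$ is admissible for the output map $H+\Pi$.*

**Proof:** (a) Take $D_{s,l}=\theta_{s,l}+\mathbb Q$. Fix $s$, a set of $n+1$ pairs $(k,l)$, and rationals $\rho_{k,l}$. The $n+1$ equations $\theta_{s+k,l}=H_lF^k(x)-\rho_{k,l}$ involve distinct entries of $\theta$, so they have rank $n+1$. There are countably many such systems. By Lemma 1, for almost every $\theta$ none of them is satisfied at any $x\in X$.

(b) Take every $D_{0,l}=\mathbb Q$. If $x$ is not one of the periodic points in question, then $x,F(x),\dots,F^{W-1}(x)$ are distinct, because $F$ is injective. Polynomial interpolation shows that any $n+1$ equations $(H_l+\Pi_l)(F^k(x))=\rho_{k,l}$ have rank $n+1$ in the coefficients of $\Pi$. Lemma 1 applies again. At each of the countably many remaining points, every single equation fails for almost every $\Pi$. ∎

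**Proposition 1:** *Assume (A1) and (A2), and let $P$ be admissible. There are continuous maps $c_1,\dots,c_L$, independent of $q$, with the following property. For every continuous $q$ and every $\alpha_1,\dots,\alpha_N$, there are bounded continuous maps $\mathcal B$ and $\beta_0$ such that, for all $x(0)\in X$ and all initial states of (3.2)–(3.3),*

$$\hat z(k)-z(k)=CA^{k-L}\big(\zeta(L)-\zeta^*(L)\big),\qquad k\ge L. \tag{3.5}$$

*Here $\zeta^*(L)$ is a continuous function of $x(0)$. In particular, if all $\alpha_j=0$, then $\hat z(k)=z(k)$ for all $k\ge W$.*

The square root comes from the following tradeoff. A first stage with about $d$ states can encode a quantized window of outputs, unless more than $d$ entries of the window lie at quantization thresholds. A trajectory meets thresholds at most $n$ times in $W$ steps, so only about $mn/d$ windows are spoiled. The second stage must be long enough for the other windows to outvote these. The total $d+mn/d$ is smallest at $d=\sqrt{mn}$.

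*Remark 3.1:* When $P=1$, the observer is time-invariant. If $F$ and $H$ are $C^1$ near $X$ and the map in (A2) is also an immersion, then (A2) survives small perturbations $\Pi$. Lemma 2(b) then gives time-invariant observers for almost every nearby sensor, provided $F$ satisfies its hypothesis on periodic points.

## IV. EXACT LINEARIZATION BY SUPERPOSITION ALONG TRAJECTORIES

To keep track of the phase, let $Z=\mathbb Z_P\times X$, with metric $|x-x'|+\mathbf 1_{s\ne s'}$, and let $\bar F(s,x)=(s+1,F(x))$. Choose a compact interval $I$ of positive length with $H(X)\subset I^p$.

We seek $c=(c_1,\dots,c_L)$ in the Banach space $\mathcal C=C(\mathbb Z_P\times I^p,\mathbb R^{Lr})$. It is extended to all $y\in\mathbb R^p$ by projection onto $I^p$. Define

$$E_{c,j}(s,x)=\sum_{i=1}^{j}c_{j-i+1}\big(s+L-i,\ HF^{L-i}(x)\big),\qquad 1\le j\le L, \tag{4.1}$$

$$h_c(s,x)=\big(E_c(s,x),\ s+L,\ HF^L(x)\big).$$

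Solving (3.2) shows that, whatever $\eta(0)$ is,

$$v(k)=h_c\big(k-L,\ x(k-L)\big),\qquad k\ge L. \tag{4.2}$$

**Lemma 3:** *Under the assumptions of Proposition 1, there is $c\in\mathcal C$ such that every $f\in C(Z)$ can be written as*

$$f=\sum_{j=0}^N g_j\circ h_c\circ\bar F^{\,j}, \tag{4.3}$$

*with $g_j$ bounded and continuous on $\mathbb R^{Lr}\times\mathbb Z_P\times\mathbb R^p$.*

**Proof:** For $\varepsilon>0$, let $\mathcal U_\varepsilon$ be the set of $c\in\mathcal C$ for which some closed set $G\subset Z$ has the following two properties.

- (i) For each $\bar x\in Z$, we have $\bar F^{\,j}(\bar x)\in G$ for at least $N/2+1$ of the indices $j=0,\dots,N$.
- (ii) Any two points of $G$ with the same image under $h_c$ are at distance less than $\varepsilon$.

The pairs of points of $G$ at distance at least $\varepsilon$ form a compact set. Hence (ii) persists, with the same $G$, under small changes of $c$, and $\mathcal U_\varepsilon$ is open. Steps 1 and 2 show that it is dense.

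*Step 1: the set $G$.* Let $c^0\in\mathcal C$ be polynomial in $y$ for each phase. Such maps are dense in $\mathcal C$. By (A2), injectivity of $F$ and compactness, every sufficiently small $\delta>0$ satisfies

$$\max_{0\le i\le m}\big|HF^{L-i}(x)-HF^{L-i}(x')\big|_\infty\le2\delta\quad\Longrightarrow\quad|x-x'|<\varepsilon. \tag{4.4}$$

Choose finite sets of thresholds $\Theta_{s,l}\subset D_{s,l}$, in the interior of $I$, that cut $I$ into intervals of length less than $\delta$. For $\tau>0$, call $(k,l)$ a *hit* of $(s,x)$ if

$$\operatorname{dist}\big(H_lF^k(x),\Theta_{s+k,l}\big)<\tau.$$

Fix $s$ and any $n+1$ pairs $(k,l)$ with $0\le k<W$. By admissibility, the largest of the corresponding $n+1$ distances is a positive continuous function on $X$. There are finitely many such choices. We can therefore fix $\tau$ so small that every point of $Z$ has at most $n$ hits with $0\le k<W$. We also take $2\tau$ smaller than the length of every interval.

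Let $d$ be the largest integer with $2d<mr$. Let $G$ be the set of points having at most $d$ hits with $0\le k<L$. Each hit is an open condition, so $G$ is closed.

If $\bar F^{\,j}(\bar x)\notin G$, then $\bar x$ has at least $d+1$ hits in the window $j\le k<j+L$. For $0\le j\le N$ these windows lie in $0\le k<W$, and each hit belongs to at most $L$ of them. The number of such $j$ is thus at most

$$\frac{Ln}{d+1}\le\frac{2Ln}{mr}<\frac{4n}{r}.$$

Being an integer, it is at most $N/2$. This proves (i).

*Step 2: the map $c$.* Define a continuous staircase $\sigma_{s,l}:I\to I$ as follows. At a point whose distance from $\Theta_{s,l}$ is at least $\tau$, it equals the midpoint of the interval containing that point. On $[\theta-\tau,\theta+\tau]$, for $\theta\in\Theta_{s,l}$, it is affine. Then $|\sigma_{s,l}(t)-t|<\delta$ on $I$.

Let $\sigma_s(y)$ have components $\sigma_{s,l}(y_l)$, and put

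$$c_j(s,y)=c^0_j(s,\sigma_s(y))+\Gamma_j\sigma_s(y),\qquad\Gamma_j\in\mathbb R^{r\times p}.$$

For small $\delta$ and small $\Gamma=(\Gamma_1,\dots,\Gamma_L)$, this is as close to $c^0$ as we wish.

Fix a phase $s$. The value $E_c(s,x)$ depends only on the string

$$Y=(Y_1,\dots,Y_L),\qquad Y_i=\sigma_{s+L-i}\big(HF^{L-i}(x)\big).$$

If $(s,x)\in G$, all but at most $d$ of the $Lp$ entries of $Y$ are midpoints. Hence $Y$ lies in a finite union $\Lambda_s$ of cubes of dimension at most $d$.

Consider $Y,Y'\in\Lambda_s$ that differ at some index $i\le m$, and let $i_0$ be the first such index. By (4.1), equality of the corresponding values of $E_c$ is the linear system

$$\sum_{i=i_0}^{j}\Gamma_{j-i+1}(Y_i-Y_i')=\mathsf b_j(Y,Y'),\qquad j=i_0,\dots,L,$$

where $\mathsf b_j$ is a polynomial that does not depend on $\Gamma$.

This system is block triangular. Block $j$ contains the term $\Gamma_{j-i_0+1}(Y_{i_0}-Y'_{i_0})$, which has rank $r$ as a function of $\Gamma_{j-i_0+1}$. Its other terms involve matrices of lower index. The rank of the system is therefore

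$$(L-i_0+1)r\ge mr>2d.$$

The pairs $(Y,Y')$ range over finitely many cubes of dimension at most $2d$. By Lemma 1, we can choose $\Gamma$ arbitrarily small so that no such pair satisfies the system, for any $s$.

Now suppose two points of $G$ have the same image under $h_c$. They have the same phase and the same value of $HF^L$. By the choice of $\Gamma$, they also have the same $Y_1,\dots,Y_m$. Then (4.4) gives (ii), so $\mathcal U_\varepsilon$ is dense.

*Step 3: the outer functions.* By Baire's theorem, choose $c\in\bigcap_{i\ge1}\mathcal U_{1/i}$. Let $f\in C(Z)$ have supremum norm $1$, and let $Z^\pm=\{\pm f\ge1/2\}$.

Since $\bar F$ is injective, the compact sets $\bar F^{\,j}(Z^+)$ and $\bar F^{\,j}(Z^-)$ are disjoint. Choose $\varepsilon=1/i$ smaller than the distance between them for all $j\le N$, and take the corresponding set $G$. By (ii), for each $j$ the two compact sets $h_c\big(G\cap\bar F^{\,j}(Z^\pm)\big)$ are disjoint.

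Put $\kappa=1/(2N+4)$. Urysohn's lemma gives continuous functions $g_j$ with $|g_j|\le\kappa$ that equal $\pm\kappa$ on these two sets. Let $S=\sum_j g_j\circ h_c\circ\bar F^{\,j}$. Then

$$|S|\le(N+1)\kappa=\tfrac12-\kappa\quad\text{on }Z.$$

By (i), $S\ge\kappa$ on $Z^+$ and $S\le-\kappa$ on $Z^-$. Considering $Z^+$, $Z^-$ and their complement separately gives $\|f-S\|\le1-\kappa$.

Apply the same construction to the rescaled remainder, and iterate with $c$ fixed. The remainders decrease geometrically. The resulting series for each $g_j$ converges uniformly, which proves (4.3). ∎

**Proof of Proposition 1:** Put $\alpha_0=1$ and apply Lemma 3 to

$$f(s,x)=\sum_{j=0}^N\alpha_j\,qF^{L+N-j}(x).$$

Set $\beta_j=g_{N-j}$. By (4.2), every trajectory satisfies

$$\sum_{j=0}^N\alpha_jz(k+N-j)=\sum_{j=0}^N\beta_j\big(v(k+N-j)\big),\qquad k\ge L. \tag{4.5}$$

This is the solvability condition of [5, Proposition 1], with nonlinear functions of $v$ in place of linear functions of $y$. We use the realization given there. Take

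$$\mathcal B=(\beta_N-\alpha_N\beta_0,\ \dots,\ \beta_1-\alpha_1\beta_0)^\top,$$

and for $k\ge L$ define

$$\zeta^*_{N-i}(k)=\sum_{j=0}^{i}\Big[\alpha_jz(k+i-j)-\beta_j\big(v(k+i-j)\big)\Big],\qquad0\le i\le N.$$

Then $\zeta_N^*=z-\beta_0(v)$, and $\zeta^*_0=0$ by (4.5). For $0\le i<N$,

$$\zeta^*_{N-i}(k+1)=\zeta^*_{N-i-1}(k)-\alpha_{i+1}z(k)+\beta_{i+1}(v(k)).$$

Substituting $z=\zeta^*_N+\beta_0(v)$ shows that $\zeta^*=(\zeta_1^*,\dots,\zeta^*_N)^\top$ solves (3.3) with output $z$. Subtracting the two solutions gives (3.5). ∎

*Remark 4.1:* Suppose $P=1$ and $F(X)=X$. Then $E_c(F^{-L}(x))$ and $\zeta^*$ are continuous functions of the current state $x$. Together they define an invariant manifold $\xi=T(x)$ on which $\hat z=z$. The cascade is then a functional observer in the sense of [5, Definition 1].

**Corollary:** *Under the assumptions of Proposition 1, for each $\varepsilon>0$ there is an observer (3.2)–(3.3), polynomial at each phase, with $|\hat z(k)-z(k)|\le\varepsilon$ for all $k\ge W$ and all initial states. The bound can be made to hold also under measurement noise of sufficiently small amplitude.*

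**Proof:** Take all $\alpha_j=0$. For $k\ge W$ we have $\hat z(k)=\sum_{j=0}^N\beta_j(v(k-j))$. This is a finite composition of continuous functions of the last $W+1$ measurements. Approximate the $\beta_j$, and then the $c_j$, by polynomials on compact neighborhoods of the ranges of their arguments. Uniform continuity gives both claims. ∎

## V. NECESSARY CONDITIONS ON THE ORDER

Let $p\ge2$ and $M=m+1$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^p$, and let $R$ be an orthogonal $p\times p$ matrix of infinite order. On $X=\mathbb B^M$, consider the linear plant

$$F(x_0,\dots,x_m)=(x_1,\dots,x_m,Rx_0),\qquad H(x)=x_0. \tag{5.1}$$

It satisfies (A1) and (A2), with $n=pM$ and observability index $\nu_o=M$. The map $F$ is a homeomorphism of $X$. If $x(k_0)=(x_0,\dots,x_m)$, then

$$y(k_0+jM+i)=R^jx_i,\qquad0\le i\le m,\quad j\ge 0. \tag{5.2}$$

**Proposition 2:** *Let $1\le\nu\le m\sqrt p/32$. There is an open dense set $\mathcal Q\subset C(X)$ with the following property. For each $q\in\mathcal Q$ there is $\varepsilon_q>0$ such that every observer of order $\nu$ for (5.1) has $\mathcal E\ge\varepsilon_q$. This holds even if $\xi(0)$ is allowed to be a continuous function of $x(0)$.*

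*For every sufficiently large $D$, the set $\mathcal Q$ contains almost every polynomial of degree at most $D$.*

The freedom in $\xi(0)$ is essential to the proof. At a late time, the observer may already hold information about the entire state. We need the following instance of the cohomological Borsuk–Ulam method [15].

**Lemma 4:** *Let $\ell$ be an odd prime and $\chi=\exp(2\pi\sqrt{-1}/\ell)$. Let $(a_t,b_t)$, $t=1,\dots,e$, be nonzero elements of $\mathbb Z_\ell^2$. There are integers $e_1,e_2\ge0$ with $e_1+e_2=e$ and the following property. On the product of unit spheres*

$$\Sigma=S^{2e_1+1}\times S^{2e_2+1}\subset\mathbb C^{e_1+1}\times\mathbb C^{e_2+1},$$

*every continuous map $\psi:\Sigma\to\mathbb C^e$ that satisfies*

$$\psi_t(\chi^iu_1,\chi^ju_2)=\chi^{ia_t+jb_t}\psi_t(u_1,u_2)\qquad\text{for all }i,j,t$$

*has a zero.*

**Proof:** The polynomial $\prod_t(a_ts_1+b_ts_2)\in\mathbb F_\ell[s_1,s_2]$ is nonzero. Choose $e_1,e_2$ so that $s_1^{e_1}s_2^{e_2}$ has a nonzero coefficient in it.

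The quotient $\Sigma/\mathbb Z_\ell^2$ is a product of two lens spaces. By the cohomology of lens spaces and the Künneth formula [17], its mod $\ell$ cohomology contains the ring $\mathbb F_\ell[s_1,s_2]/(s_1^{e_1+1},s_2^{e_2+1})$. Here $s_1,s_2$ are the first Chern classes of the two standard line bundles.

The map $\psi$ defines a section of a sum of $e$ complex line bundles, whose Euler class mod $\ell$ is $\pm\prod_t(a_ts_1+b_ts_2)$. In the ring above, this class is a nonzero multiple of $s_1^{e_1}s_2^{e_2}$. Hence the section has a zero. ∎

**Proof of Proposition 2:** Split the state as $x=(x^{(1)},x^{(2)})$, where $x^{(1)}$ consists of the first $\lfloor M/2\rfloor$ blocks. Each part has dimension at least $n_0=p\lfloor M/2\rfloor\ge pm/2$. We will find a grid of states on which any estimate depends, at each time, on only one of the two parts, whereas $z$ does not.

*Step 1: parameters.* By Bertrand's postulate there is a prime $\ell$ with

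$$\frac{24\nu}{M}+2<\ell\le\frac{48\nu}{M}+4.$$

Put $w=(\ell-1)/2$, $K=wM$ and $e=\nu w(4w+1)$. We claim that

$$w^2K>2e+2,\qquad (w+1)n_0>2e+1. \tag{5.3}$$

Since $wM>12\nu$, we have

$$w^2K>12\nu w^2\ge8\nu w^2+2\nu w+2=2e+2.$$

Also, since $\nu\le m\sqrt p/32$ and $p\ge2$,

$$2\nu(4w+1)=2\nu(2\ell-1)\le\frac{192\nu^2}{M}+14\nu\le\frac{3}{16}mp+\frac5{16}mp\le n_0.$$

Thus $2e\le wn_0$. As $n_0\ge2$, the second inequality of (5.3) follows.

Form a list of nonzero elements of $\mathbb Z_\ell^2$, taking $\nu$ copies of each of the following:

- one representative of each pair $\pm(a,b)\ne(0,0)$;
- for each $\rho=1,\dots,2w-1$, the elements $(a,0)$ if $\rho$ is odd, or $(0,a)$ if $\rho$ is even, with $1\le a\le w$.

The length of the list is $\nu(\ell^2-1)/2+\nu w(2w-1)=e$. Let $\Sigma$ be the manifold given by Lemma 4 for this list. It has dimension $2e+2$, and it does not depend on the observer.

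*Step 2: a family of grids.* Since $R$ has infinite order, $X$ has a nonperiodic interior point. Choose a small product of open balls $U_1\times U_2\subset X$ around it, such that the sets $F^k(U_1\times U_2)$, $0\le k<K$, are pairwise disjoint.

There is a smooth map $f_1:S^{2e_1+1}\to U_1$ that takes at least $w+1$ distinct values on every orbit $\{\chi^iu_1:i\in\mathbb Z_\ell\}$. To see this, let $f_1$ be the center of $U_1$ plus a small real polynomial map of degree at most $\ell$. Suppose it takes at most $w$ values on some orbit. Then it is constant on each class of some partition of $\mathbb Z_\ell$ into $w$ classes. By interpolation, this imposes at least $(\ell-w)n_0=(w+1)n_0$ independent linear conditions on its coefficients. By (5.3), this number exceeds the dimension of the sphere. So Lemma 1 provides the required $f_1$.

Choose $f_2:S^{2e_2+1}\to U_2$ in the same way. For $u=(u_1,u_2)\in\Sigma$, define the grid

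$$x_{ij}(u)=\big(f_1(\chi^iu_1),\ f_2(\chi^ju_2)\big),\qquad i,j\in\mathbb Z_\ell.$$

*Step 3: the functionals.* Let

$$\Delta(q)=\min_{u\in\Sigma}\ \max_{\substack{0\le k<K\\ i,i',j,j'}}\Big|qF^k(x_{ij})-qF^k(x_{i'j})-qF^k(x_{ij'})+qF^k(x_{i'j'})\Big|,$$

and let $\mathcal Q=\{q:\Delta(q)>0\}$. The function $\Delta$ is continuous on $C(X)$, so $\mathcal Q$ is open.

For each $u$, select $w+1$ indices $i$ with distinct values of $f_1$, and $w+1$ indices $j$ with distinct values of $f_2$. The resulting $(w+1)^2K$ points $F^k(x_{ij})$ are distinct. A polynomial of degree at most $D$, with $D\ge\ell^2K$, can take arbitrary values at them. The vanishing of all the differences in $\Delta$ therefore imposes at least $w^2K$ independent conditions on its coefficients.

By (5.3), $w^2K>\dim\Sigma$. Lemma 1 shows that almost every such polynomial lies in $\mathcal Q$. Since polynomials are dense in $C(X)$, so is $\mathcal Q$.

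*Step 4: a grid on which the observer fails.* Fix an observer of order $\nu$ and a time $k_0$. Since $F$ is a homeomorphism of $X$, the state $\xi(k_0)$ is a continuous function of $x(k_0)\in X$. Let $t^0_{ij}(u)$ be its value when $x(k_0)=x_{ij}(u)$.

By (5.2), the $K$ steps starting at $k_0$ split into $2w$ consecutive segments. During odd segments the output depends only on $x^{(1)}(k_0)$, and during even segments only on $x^{(2)}(k_0)$. Let $\Psi_\rho(\xi,\cdot)$ be the observer state after segment $\rho$, as a function of its state $\xi$ before the segment and of the relevant part of $x(k_0)$. This map is continuous.

For $\rho=1,\dots,2w-1$, define recursively

$$\bar t^{\,\rho-1}(u)=\frac1{\ell^2}\sum_{i,j}t^{\rho-1}_{ij}(u),\qquad
t^\rho_{ij}(u)=\begin{cases}\Psi_\rho\big(\bar t^{\,\rho-1}(u),f_1(\chi^iu_1)\big),&\rho\text{ odd},\\[2pt] \Psi_\rho\big(\bar t^{\,\rho-1}(u),f_2(\chi^ju_2)\big),&\rho\text{ even}.\end{cases}$$

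By induction, each average $\bar t^{\,\rho-1}$ is invariant under $\mathbb Z_\ell^2$, and $t^\rho_{ij}(u)=t^\rho_{00}(\chi^iu_1,\chi^ju_2)$. Hence the Fourier coefficients

$$\hat t^{\,\rho}_{ab}(u)=\sum_{i,j}\chi^{-ia-jb}\,t^\rho_{ij}(u)\in\mathbb C^\nu$$

transform as in Lemma 4, with exponents $(a,b)$.

The arrays $t^\rho_{ij}$ are real. For odd $\rho$ they depend only on $i$, and for even $\rho\ge2$ only on $j$. Consequently, all the arrays $t^0,\dots,t^{2w-1}$ are constant in $(i,j)$ once the $e$ coefficients listed in Step 1 vanish. By Lemma 4, this happens at some $u\in\Sigma$.

Consider the $\ell^2$ trajectories with $x(k_0)=x_{ij}(u)$ for this $u$. By induction on $\rho$, the actual observer state at the start of segment $\rho$ equals $\bar t^{\,\rho-1}(u)$ on all of them, for $\rho=1,\dots,2w$. The estimate therefore depends only on $i$ during odd segments, and only on $j$ during even segments. So for every $0\le k<K$,

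$$\hat z_{ij}(k_0+k)-\hat z_{i'j}(k_0+k)-\hat z_{ij'}(k_0+k)+\hat z_{i'j'}(k_0+k)=0.$$

For some $k,i,i',j,j'$, the same combination of the true values has modulus at least $\Delta(q)$. One of these four trajectories thus has error at least $\Delta(q)/4$ at time $k_0+k$. Since $k_0$ was arbitrary, $\mathcal E\ge\varepsilon_q:=\Delta(q)/4$. ∎

**Proof of the Theorem:** If $X$ has nonempty interior, then (A2) and invariance of domain give $n\le p(m+1)\le2pm$. By Lemma 2(a), Proposition 1 with all $\alpha_j=0$, and (3.4),

$$\nu^*\le8\sqrt2\,m\sqrt p+2m\le13\,m\sqrt p.$$

The Corollary gives the polynomial version.

If $m\sqrt p\ge32$, the lower bound in both versions is Proposition 2 with $\nu=\lfloor m\sqrt p/32\rfloor$. Observers of smaller order are covered by adding unused states. If $m\sqrt p<32$, we need only exclude order zero. An observer of order zero for (5.1) sees only $x_0$, so its error for the first coordinate of $x_m$ is at least $1$. ∎

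The second stage cannot be dispensed with. Consider the form proposed in [5, Remark 4.1], with time dependence allowed:

$$\xi(k+1)=A\xi(k)+\mathcal B_k(y(k)),\qquad\hat z(k)=\omega_k(\xi(k),y(k)). \tag{5.4}$$

**Proposition 3:** *Every system satisfying (A1) and (A2) has an observer (5.4) of order $pm$ with $\mathcal E=0$. For the plant (5.1) and each $q$ in an open dense subset of $C(X)$, the asymptotic error is bounded away from zero over all observers (5.4) of order less than $pm=n-p$.*

**Proof:** For the first claim, store the last $m$ outputs. By (A2) and compactness, $z(k)$ is a continuous function of these and $y(k)$. This function extends to the whole space by Tietze's theorem.

For the second claim, write $x(k)=(x_0,x')$. Each past output is a function of a single block of $x(k)$. Since $\xi(0)$ is fixed, it follows that $\xi(k)=V_k(x_0)+V_k'(x')$ with $V_k,V_k'$ continuous.

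If $\nu<pm$, the Borsuk–Ulam theorem gives a unit vector $x'\in\mathbb R^{pm}$ with $V'_k(x')=V'_k(-x')$. The estimates at $(x_0,x')$ and $(x_0,-x')$ then agree for every $x_0\in\mathbb B$. Hence

$$\mathcal E\ge\tfrac12\min_{|x'|=1}\ \max_{x_0\in\mathbb B}\ |q(x_0,x')-q(x_0,-x')|.$$

The right side is continuous in $q$. Fix $pm$ distinct values of $x_0$ and apply Lemma 1 on the sphere $S^{pm-1}$. This shows that the right side is positive for almost every polynomial of sufficiently high degree. ∎

*Remark 5.1:* The lower bound also holds on plants that have a time-invariant cascade observer. Let $p$ be even, and let $R$ rotate each of $p/2$ coordinate planes by an irrational multiple of $\pi$. Replace the output by $x_0+\Pi(x_0)$, with $\Pi$ a small polynomial map of degree at most $W$. Assumption (A2) and the proof of Proposition 2 are unaffected.

The only periodic point of $R$ is the origin. The proof of Lemma 2(b), applied to $R$ on $\mathbb B$, shows that for almost every $\Pi$ each block produces at most $p$ rational output values in $W$ steps. The total is at most $pM=n$, so $P=1$ is admissible.

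*Remark 5.2:* For $n_z$ functionals, with $1\le n_z\le p$, the worst-case order lies between $\tfrac1{40}m\sqrt{pn_z}$ and $13\,m\sqrt{pn_z}$.

For the upper bound, take $r=\lceil2\sqrt{n_zn/m}\,\rceil$, which is allowed because Lemma 3 does not use the particular value of $r$. One first stage and $n_z$ second stages then have total order at most $8\sqrt{n_znm}+2m$.

For the lower bound, replace $M$ by $n_zM$ in the choice of $\ell$. Step 3 now gives $n_zw^2K>12\nu w^2$ conditions. The inequality $192\nu^2/(n_zM)+14\nu\le mp/2$ holds for $\nu\le m\sqrt{pn_z}/40$. The rest of the proof is unchanged.

## VI. CASE STUDY

Take the plant (5.1) with $p=10^4$ sensors and $\nu_o=2$, so that $n=2\cdot10^4$. Formula (3.1) gives $r=283$, $L=1$ and $N=564$. The orders compare as follows.

| Functional | Observer | Order |
|---|---|---|
| linear | Luenberger [1] | $1$ suffices |
| generic continuous | one linear filter with output injection (5.4) | exactly $10\,000$ |
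| any continuous | periodic cascade (3.2)–(3.3) | $847$ suffices |
| generic continuous | any observer (2.2) | at least $4$ |

The gap between the last two rows reflects constants that we have not optimized. By (2.3), it stays within a fixed factor as $p$ and $\nu_o$ grow.

## VII. CONCLUSIONS

For discrete-time systems satisfying (A1) and (A2) on a set with nonempty interior, the worst-case order of a continuous, uniformly convergent observer for a scalar functional is $(\nu_o-1)\sqrt p$, up to absolute constants. Two linear filters in cascade attain this order, with linear error dynamics after $2\nu_o-3$ steps. One such filter does not.

The construction is an existence proof. Its exact injection maps are only shown to be continuous, and no bound is given on the degree of the polynomial approximations or on the admissible noise level. The lower bound concerns the worst case. The minimal order for a generic nonlinear map $F$, and the best constants in (2.3), remain open.
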